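\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\disp}{\mathrm{disp}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\MED}{\mathit{MED}}
\newcommand{\MV}{\mathit{MV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Power of Mediation When Players Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Correlated equilibrium rests on advice being confidential. We study
symmetric non-atomic games, with finitely many actions and continuous
costs, in which every player also reads the messages of a random sample of
other players. The mediator knows the distribution of sample sizes, but not
who reads whom.

We determine exactly when such gossip is asymptotically harmless. Along a
sequence of sample size distributions, every correlated equilibrium of every
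game can be implemented with vanishing error and regret if and only if the
ratio of the sample sizes of two random players tends to $1$ in probability.
The samples themselves may be arbitrarily large, and strict correlated
equilibria are approximated by exact equilibria. Necessity holds already in
every extended El Farol game in which a mediator is useful.

We also characterize the outcomes that can be approximated under all sample
size distributions: they are the limits of approximate equilibria with nested
information. For the extended El Farol game, this gives the exact worst-case
Mediation Value under gossip.
\end{abstract}

\section{Introduction}

Selfish players may settle on a Nash equilibrium of high social cost. A
mediator can lower this cost with advice alone, by implementing a correlated
equilibrium~\cite{Aumann}. The \emph{Mediation Value} ($\MV$)~\cite{AMT}
measures the gain: it is the cost of the best Nash equilibrium divided by the
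cost of the best mediator. Mitsche, Saad and Saia~\cite{MSS} computed it for
an El Farol game with positive and negative network effects, and showed that
it is unbounded.

This gain depends on secrecy. A mediator in a large population works by
keeping the players uncertain about how many of them take each action. A
player who reads the advice of a few friends has taken a poll on that very
question. In this paper, we ask how much of the power of mediation is left
when every player takes such a poll.

\subsection{El Farol Game with Gossip}

In the El Farol problem~\cite{Arthur}, each player either goes to a bar or
stays home. The $(c,s_1,s_2)$-El Farol game of~\cite{MSS} has parameters
$0<c<s_1$ and $s_2>0$. Staying costs $1$. When a fraction $x$ goes, going
costs
\[
f(x)=\begin{cases} c-s_1x & 0\le x\le c/s_1,\\
s_2(x-c/s_1) & c/s_1\le x\le 1.\end{cases}
\]

\subsubsection{Motivation.}
When mediation helps in this game, the optimal mediator of~\cite{MSS}
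randomizes between sending nobody and sending a fraction $x^*<1$. Those told
to stay obey for fear of an empty bar. One friend is enough to break this
mediator: a player who is told to stay, and sees that a friend was told to
go, knows that the bar is worth visiting.

However, a mediator need not send plain advice. It can send messages from
which a player works out an action after reading a whole sample. The
difficulty is that a player with a larger sample can replay the reasoning of
a player with a smaller one on every subsample. Even one extra message allows
many replays.

\subsubsection{Formal Definition of Gossip.}
Let $D$ be a probability distribution on the positive integers. A fraction
$D(d)$ of the players have \emph{degree} $d$. Such a player reads $d$
messages: its own, and those of $d-1$ players drawn independently from the
whole population. Messages are read without distortion and are not passed
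on. The mediator knows $D$, but cannot condition a message on the degree or
the sample of its recipient. The \emph{dispersion} of $D$ is
\[
\disp(D)=\E\left[1-\frac{\min(d_1,d_2)}{\max(d_1,d_2)}\right],
\qquad d_1,d_2\sim D\text{ independent}.
\]

\subsubsection{Our Contributions.}
Our results concern symmetric non-atomic games with finitely many actions
and continuous costs. As in~\cite{MSS}, the mediator may select the
equilibrium that is played.
\begin{itemize}
\item We design a mediator that implements any correlated equilibrium with
error and regret that vanish with $\disp(D)$, however large the degrees are.
For a strict correlated equilibrium the regret is eventually zero. This
covers equal degrees, and Poisson degrees with large mean.
\item We prove a converse. In every extended El Farol game with $\MV>1$,
every equilibrium of every mediator loses $\Omega(\disp(D)^2)$ in social
cost. So the full power of mediation is recovered exactly when the dispersion
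vanishes.
\item We characterize the outcomes that can be approximated under every $D$.
For the extended El Farol game, we compute the worst case over $D$ exactly.
\end{itemize}

\subsubsection{Paper Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:defs}
fixes the model. Section~\ref{sec:results} states the theorems and derives
their consequences. Section~\ref{sec:conclusion} lists open problems. The
theorems are proved in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Mediation in Non-atomic Games}
D\'{\i}az et al.~\cite{DMRS} and Mitsche et al.~\cite{MSS} show that mediators
can help in El Farol games. Koessler et al.~\cite{KST1} develop correlated
equilibria for general non-atomic Bayesian games, and study their full
implementation in~\cite{KST2}. In these works a player sees only its own
message, which is the case $D(1)=1$ of our model.

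\subsection{Leaking Messages}
Babichenko et al.~\cite{BTXZ} study a sender whose receivers observe known
sets of channels. They use secret sharing to recover private signaling when
no receiver sees all the channels of another. Galperti and Perego~\cite{GP}
characterize the outcomes of games in which information spills over a given
network. Our use of secret sharing to undo leaks follows the same idea.
In our setting, however, the designer does not know the network. Moreover,
any subsample of one player's sample is a possible sample for a player of
smaller degree.

Haghtalab et al.~\cite{HQY} consider worst-case and random leaks among
receivers with binary actions and no payoff externalities. Egorov and
Sonin~\cite{ES} study persuasion on random networks. In our games the
quantity to be hidden is the aggregate behavior of the players themselves.
Nested information, which appears in Theorem~\ref{thm:ladder}, is studied in
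other settings by Brooks et al.~\cite{BFK} and by Mathevet and
Taneva~\cite{MT}. We are not aware of an earlier characterization of the
correlated equilibria that survive random sampling of messages.

\subsection{Cryptographic Tools}
Abraham et al.~\cite{ADGH} use secret sharing~\cite{Shamir} to simulate
mediators in the presence of coalitions. We need only its additive form: a
secret in a finite abelian group is split into uniformly random shares that
sum to it. Any proper subset of the shares is uniform and independent of the
secret. We also hide informative items among uninformative ones, an idea
familiar from the privacy blanket of Balle et al.~\cite{BBGN}.

\section{Definitions and Notations}\label{sec:defs}

A \emph{game} has actions $A=\{1,\dots,k\}$. A \emph{configuration} $x$ is a
probability vector on $A$, and action $a$ has a continuous cost $f_a(x)$. An
\emph{outcome} is a probability distribution $\mu$ over configurations. Its
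\emph{social cost} is $\E_\mu\sum_a x_af_a(x)$. Outcomes converge in the weak
sense, and $\|\cdot\|$ is the $\ell_1$ norm.

\begin{definition}
An outcome $\mu$ is a \emph{correlated equilibrium} if
$\E_\mu[x_a(f_a(x)-f_b(x))]\le0$ for all $a,b$. It is \emph{strict} if this
inequality is strict whenever $\E_\mu x_a>0$ and $b\ne a$.
\end{definition}

\begin{definition}
A \emph{mediator} is a finite set $T$ of messages together with a random
probability vector $\tau$ on $T$. A fraction $\tau(t)$ of the players receive
message $t$. A \emph{view} is a sequence $v=(t_1,\dots,t_d)$ of messages. Its
\emph{mass} under $\tau$ is $D(d)\tau(t_1)\cdots\tau(t_d)$.
\end{definition}

The players know the law of $\tau$, but not its realization. We write $V$
for the view of a random player, and we ignore views of probability zero. A
\emph{strategy} $\sigma$ assigns a mixed action to each view. It produces the
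random configuration $X=\E[\sigma(V)\mid\tau]$, whose law is its outcome.

\begin{definition}
The \emph{regret at view} $v$ is
\[
\sum_a\sigma_a(v)\,\E[f_a(X)\mid V=v]-\min_a\E[f_a(X)\mid V=v].
\]
Its expectation is the \emph{regret}, $\reg$. A strategy with $\reg=0$ is an
\emph{equilibrium}. An outcome is \emph{attainable under} $D$ if it is a limit
of outcomes of mediators and strategies under $D$ whose regrets tend to $0$.
\end{definition}

\begin{definition}
A \emph{ladder} consists of finite-valued random signals $z_1,\dots,z_L$ and
$L$ equal groups of players, called levels. Level $l$ sees
$z_{\le l}=(z_1,\dots,z_l)$ and plays a mixed action $\alpha_l(z_{\le l})$.
There is no gossip. The configuration is $X=\frac1L\sum_l\alpha_l$, and the
regret is defined as above, with $(l,z_{\le l})$ as the view. An outcome is
\emph{hierarchical} if it is a limit of outcomes of ladders whose regrets
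tend to $0$.
\end{definition}

In the El Farol game, we identify a configuration with the fraction that
goes, and we put $\Delta(x)=1-f(x)$. The social cost is $1-\E[X\Delta(X)]$,
and the best Nash equilibrium costs $\min(1,f(1))$. Let $\MED(D)$ be the
infimum of the social cost over all mediators and exact equilibria under $D$,
and let $\MV(D)=\min(1,f(1))/\MED(D)$.

Mediation has no value when $c\le1$~\cite{MSS}. For $c>1$, define
\[
W^*=\max_{x:\,\Delta(x)\ge0}\frac{(c-1)x\Delta(x)}{c-1+(1-x)\Delta(x)},
\qquad
W^\circ=\max_{x:\,\Delta(x)\ge0}\frac{(c-1)x\Delta(x)}{c-1+\Delta(x)}.
\]
Both are positive. The first maximizer $x^*$ is unique (see
Lemma~\ref{lem:psi}). By~\cite{MSS}, the best correlated equilibrium costs
$1-W^*$. It selects $0$ with probability
$p^*=\frac{(1-x^*)\Delta(x^*)}{c-1+(1-x^*)\Delta(x^*)}$, and $x^*$ otherwise.
It beats the best Nash equilibrium exactly when $x^*<1$.

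\section{Our Results}\label{sec:results}

We begin with two simple facts. Gossip never enlarges the set of outcomes,
and heavy gossip makes plain advice useless.

\begin{lemma}\label{lem:ce}
Every attainable outcome is a correlated equilibrium.
\end{lemma}
\begin{proof}
For all $a$ and $b$, we have
\[
\E[X_a(f_a(X)-f_b(X))]=\E\big[\sigma_a(V)\,\E[f_a(X)-f_b(X)\mid V]\big]\le\reg .
\]
Now pass to the limit. \qed
\end{proof}

\begin{lemma}\label{lem:plain}
Consider a sequence of mediators with $T=A$, for each of which following one's
own message is an equilibrium. If the degrees tend to infinity in probability,
then every limit outcome is supported on Nash equilibria.
\end{lemma}
\begin{proof}
Here $X=\tau$. The empirical distribution of a view of degree $d$ has expected
distance at most $\sqrt{k/d}$ from $\tau$. A best response to it therefore
costs $\E\min_af_a(X)+o(1)$. Hence
$\E[\sum_aX_af_a(X)-\min_af_a(X)]\to0$. \qed
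\end{proof}

Our main theorem shows that suitable messages avoid this collapse.

\begin{theorem}\label{thm:main}
Fix a game and a correlated equilibrium $\mu$. For every $\epsilon\in(0,1)$
there is $\delta>0$ with the following property. For every $D$ with
$\disp(D)\le\delta$, there are a mediator and a strategy such that
\begin{enumerate}
\item[1)] $X$ can be coupled with $x\sim\mu$ so that $\|X-x\|\le\epsilon$
almost surely;
\item[2)] the regret at every view is at most $\epsilon$; and
\item[3)] if $\mu$ is strict, the strategy is an exact equilibrium.
\end{enumerate}
The message set does not depend on $D$. For Lipschitz costs one can take
$\delta=\Omega(\epsilon^{18})$, with a constant depending on the game and on
$\mu$.
\end{theorem}

The idea is to let a player's action be determined by something that is
\emph{absent} from its sample. Messages carry colored tokens, arranged in
rounds. A player who collects every token of a round unlocks the colors of
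the next round. In the first round with a missing token, the player stops and
plays that token's color.

Each round has one relatively rare token, whose color has distribution $x$,
and a huge number of common ones. A missing token is almost always the rare
one. In contrast, a token that was seen, even just once, is almost always a
common one. So completed rounds reveal almost nothing, and each player learns
essentially one draw from $x$.

The hypothesis on the dispersion cannot be weakened.

\begin{theorem}\label{thm:lower}
For any $(c,s_1,s_2)$-El Farol game with $c>1$ and $x^*<1$, there are constants
$\kappa,C>0$ such that, for every $D$, every mediator and every strategy, the
social cost is at least
\[
1-W^*+\kappa\,\disp(D)^2-C\,\reg .
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
For any sequence $D_1,D_2,\dots$, the following are equivalent.
\begin{enumerate}
\item[1)] $\disp(D_j)\to0$.
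\item[2)] In every game, every correlated equilibrium is the limit of outcomes
under $D_j$ whose regrets tend to $0$.
\item[3)] $\MED(D_j)\to1-W^*$ in some (equivalently, every) El Farol game with
$c>1$ and $x^*<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, 1) implies 2). Raising the probability of
configuration $0$ slightly above $p^*$ gives a strict correlated equilibrium.
So Theorem~\ref{thm:main} and Lemma~\ref{lem:ce} show that 1) implies 3) in
every such game. By Theorem~\ref{thm:lower}, each of 2) and 3) implies 1). \qed
\end{proof}

\begin{corollary}
If all players have the same degree, then the attainable outcomes are exactly
the correlated equilibria. If each player reads a Poisson number of other
messages, with mean $m$, then the statements of Corollary~\ref{cor:iff} hold
as $m\to\infty$.
\end{corollary}
\begin{proof}
In the first case the dispersion is $0$. In the second,
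$\E(d_1-d_2)^2=2m$ and $\E d_1^{-2}\le2\E[1/(d_1(d_1+1))]\le2/m^2$. By the
Cauchy--Schwarz inequality, the dispersion is at most $2/\sqrt m$. \qed
\end{proof}

Next we describe what a mediator can achieve however dispersed the degrees
are. The mediator is still allowed to depend on $D$.

\begin{theorem}\label{thm:ladder}
In any game, an outcome is attainable under every $D$ if and only if it is
hierarchical.
\end{theorem}

\begin{theorem}\label{thm:worst}
For any $(c,s_1,s_2)$-El Farol game with $c>1$,
\[
\inf_D\MED(D)=1-W^*,\qquad \sup_D\MED(D)=1-\max(W^\circ,\Delta(1)).
\]
For every $D$, a cost of at most the second value is achieved in exact
equilibrium with two messages. The worst-case Mediation Value is
\[
\inf_D\MV(D)=\frac{\min(1,f(1))}{1-\max(W^\circ,\Delta(1))}.
\]
\end{theorem}

In particular, if $c>1$ and $f(1)\ge1$, then mediation helps under every $D$.
The two extremes can be far apart, as we show for the family used
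in~\cite{MSS} to prove that $\MV$ is unbounded.

\begin{corollary}
In the $(2+\epsilon,\frac{2+\epsilon}{1-\epsilon},\frac1\epsilon)$-El Farol
game, as $\epsilon\to0$, we have $\sup_D\MV(D)\to\infty$ and
$\inf_D\MV(D)\to2$.
\end{corollary}
\begin{proof}
Here $f(1)=1$ and $\Delta(1-\epsilon)=1$. Taking $x=1-\epsilon$ gives
$W^*\ge(1-\epsilon^2)/(1+2\epsilon)\to1$ and
$W^\circ\ge(1-\epsilon)(c-1)/c$. Since $\Delta\le1$, we also have
$W^\circ\le(c-1)/c$. Thus $W^\circ\to1/2$, and Theorem~\ref{thm:worst}
applies. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, under random sampling of messages, the threat to a
mediator comes from differences in how much the players overhear. When nearly
all players read nearly the same number of messages, every correlated
equilibrium can be approximated. In the worst case, exactly the hierarchical
outcomes remain.

We leave several questions open. What is the exact value of mediation for a
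fixed dispersed $D$, such as one with two degrees? What is the best dependence
of $\delta$ on $\epsilon$ in Theorem~\ref{thm:main}? We have not optimized the
exponent. Our messages have length exponential in a power of $1/\epsilon$; can
they be made short? Finally, what changes when players forward messages, or
lie about them?

\appendix

\section{Appendix - Proof of Theorem \ref{thm:main}}

The proof has four parts. We first describe the mediator, which does not use
the costs. We then compute what a player learns, and what the population does.
Finally, we complete the strategy and bound the regret.

Let $h$ be a sufficiently large integer, and suppose $\disp(D)\le h^{-18}$. In
the first three parts, the constants in $O(\cdot)$ depend only on $k$.

\subsection{The Mediator}

By averaging over $d_2$, there is a degree $m$ such that
\[
\E\left[1-\frac{\min(d_1,m)}{\max(d_1,m)}\right]\le h^{-18}.
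\]
Call $d$ \emph{typical} if $|d/m-1|\le h^{-17}$. For any other $d$, the
quantity in brackets exceeds $h^{-17}/2$. So all but a fraction $2/h$ of the
players have a typical degree. Set
\[
R=h^3,\qquad K=h^{16},\qquad B=h^{2K-3},\qquad
q=1-h^{-2/m},\qquad \bar q=1-h^{-2K/m}.
\]
There are $R$ rounds. Round $r$ has $kB$ tokens $(r,j)$, $1\le j\le kB$. Given
a configuration $x$, the mediator proceeds as follows.

\begin{enumerate}
\item Split $[0,1)$ into intervals of lengths $x_1,\dots,x_k$, and draw $U$
uniformly from $[0,1)$. Let $a_r$ be the index of the interval containing
$U+r/h\bmod1$. Then $\Pr(a_r=a\mid x)=x_a$. Also, any $h$ consecutive rounds
have $a_r=a$ between $hx_a-1$ and $hx_a+1$ times.
\item Independently for each round $r$, choose a uniformly random coloring
$\chi_r$ of its tokens with exactly $B$ tokens of each color in $A$. Choose a
uniformly random token $j_r$ of color $a_r$. This token is \emph{rare}, and
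the others are \emph{common}.
\item For each $r\ge2$, regard $\chi_r$ as an element of $\mathbb Z_k^{kB}$.
Split it into fresh additive shares, one for each token of rounds
$1,\dots,r-1$.
\item Let $\tau$ be the law of the following random message. It contains
$\chi_1$. It contains each rare token with probability $q$ and each common
token with probability $\bar q$, all independently. It also contains the
shares of its tokens.
\end{enumerate}
A message does not say which tokens are rare. The set of possible messages
depends only on $h$ and $k$.

Fix a typical degree $d$. A view misses a given rare token with probability
$p=h^{-2d/m}$, and a given common token with probability $\bar p=p^K$. Put
$\Theta=p/(B\bar p)$. Since $2K h^{-17}\ln h\le1$,
\begin{equation}\label{eq:params}
e^{-1}\le h^2p\le e,\qquad e^{-1}\le h^{2K}\bar p\le e,\qquad
e^{-2}\le\Theta/h\le e^2 .
\end{equation}

\subsection{What a Player Learns}

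Let $N_{r,j}$ be the number of messages in the view that contain token
$(r,j)$. Let $I$ be the first round in which some token is missing, with
$I=\infty$ if there is none. If $I\le R$, the view determines
$\chi_1,\dots,\chi_I$.

Let $P$ and $\bar P$ be the binomial distributions with parameters $(d,q)$ and
$(d,\bar q)$, and let $\ell(i)=P(i)/\bar P(i)$. Define
\[
\Lambda_r(a)=\frac1B\sum_{j:\,\chi_r(j)=a}\ell(N_{r,j}),
\]
and let $\Lambda_r^+(a)$ be the same expression with the sum restricted to
$N_{r,j}\ge1$.

Call a view \emph{good} if its degree is typical, $I\le R$, exactly one token
of round $I$ is missing, and
\begin{equation}\label{eq:good}
|\Lambda_r^+(a)-(1-p)|\le h^{-4}(1-p)
\end{equation}
for all $r\le I$ and all $a$. For a good view $v$, let $a(v)$ be the color of
the missing token of round $I$. Both goodness and $a(v)$ are determined by the
view.

\begin{lemma}\label{lem:learn}
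For every good view $v$ there is $Z_v\ge0$ such that, for all $x$,
\[
\Pr(V=v\mid x)=Z_v\big(x_{a(v)}+O(1/h)\big).
\]
\end{lemma}
\begin{proof}
A view consists of $\chi_1$, the pattern recording which message contains
which token, and the shares of the tokens present. Condition on
$a_1,\dots,a_R$. The rounds are then independent.

For $r>I$, at least one share of $\chi_r$ is missing, so the visible shares
are uniform whatever $\chi_r$ is. After averaging over $\chi_r$, the token
$j_r$ is uniform whatever $a_r$ is. Hence the probability of the data of round
$r$ does not depend on $a_r$.

For $r\le I$, the coloring $\chi_r$ is uniform, and its shares (if $r\ge2$)
are uniform given their sum. Given $j_r$, the probability of the pattern of
round $r$ is $\ell(N_{r,j_r})$ times what it would be if all tokens were
common. Averaging over $j_r$ gives $\Lambda_r(a_r)$ times a factor that does
not depend on $a_r$. Therefore, for some $Z'_v$ not depending on $x$,
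\[
\Pr(V=v\mid x)=Z'_v\,\E\Big[\prod_{r\le I}\Lambda_r(a_r)\,\Big|\,x\Big].
\]

For $r<I$ we have $\Lambda_r=\Lambda_r^+$. By \eqref{eq:good} and
$Rh^{-4}=1/h$, the product over $r<I$ is $(1-p)^{I-1}(1+O(1/h))$. Since
$\ell(0)/B=\Theta$, \eqref{eq:params} and \eqref{eq:good} give
\[
\Lambda_I(a_I)=\Theta\,\one[a_I=a(v)]+\Lambda_I^+(a_I)
=\Theta\big(\one[a_I=a(v)]+O(1/h)\big).
\]
The index $I$ is fixed by $v$, so $\Pr(a_I=a(v)\mid x)=x_{a(v)}$. The lemma
follows with $Z_v=Z'_v(1-p)^{I-1}\Theta$. \qed
\end{proof}

\subsection{What the Population Does}

\begin{lemma}\label{lem:moment}
For a typical degree, $S=\sum_{i\ge1}P(i)^2/\bar P(i)$ satisfies
$S/B=O(h^{-16})$.
\end{lemma}
\begin{proof}
Let $u=2\ln h/m$, $\theta=e^u-1$ and $\bar\theta=e^{Ku}-1$. Then
$P(i)=p\binom di\theta^i$ and $\bar P(i)=\bar p\binom di\bar\theta^i$. Thus
\[
S/B=p\,\Theta\big((1+\theta^2/\bar\theta)^d-1\big).
\]
By convexity, $\bar\theta\ge\frac K2(e^{2u}-1)$. Hence
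$\theta^2/\bar\theta\le\frac2K\tanh(u/2)\le u/K$. Since $du=O(\ln h)$,
\eqref{eq:params} gives $S/B=O(\ln h/(hK))=O(h^{-16})$. \qed
\end{proof}

\begin{lemma}\label{lem:mass}
For every $x$, every realization of the mediator's choices, and every action
$a$, the good views with $a(v)=a$ have mass $x_a+O(1/h)$. In particular, the
other views, those that are not good, have mass $O(1/h)$.
\end{lemma}
\begin{proof}
It suffices to consider one typical degree. With the mediator's choices fixed,
the counts $N_{r,j}$ are independent. Let $J$ be the first round whose rare
token is missing, with $J=\infty$ if there is none. We show that each of three
events has probability $O(1/h)$.

\noindent\textbf{Event 1:} \eqref{eq:good} fails for some $r\le R$ and some
$a$. Consider $Y=\ell(N_{r,j})\one[N_{r,j}\ge1]$. For a common token, $Y$ has
mean $1-p$ and second moment $S$. For the rare token, it has mean $S$. At most
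one of the $B$ tokens of a color is rare. So, by Lemma~\ref{lem:moment},
\[
\E|\Lambda_r^+(a)-(1-p)|\le\sqrt{S/B}+1/B+S/B=O(h^{-8}).
\]
Markov's inequality and a union bound give probability
$O(R\cdot h^4\cdot h^{-8})=O(1/h)$.

\noindent\textbf{Event 2:} a common token is missing in some round $r\le J$.
The probability is at most
$\sum_{r\le R}\Pr(J\ge r)\,kB\bar p\le k/\Theta=O(1/h)$.

\noindent\textbf{Event 3:} $J=\infty$. The probability is
$(1-p)^R\le e^{-h/e}$.

Outside these events, the view is good, $I=J$ and $a(v)=a_J$. Divide the rounds
into blocks of $h$ consecutive rounds. Within a block, the probabilities
$\Pr(J=r)=p(1-p)^{r-1}$ agree up to a factor $1+O(ph)=1+O(1/h)$. By step~1 of
the construction, conditional on the block containing $J$, we have $a_J=a$
with probability $x_a+O(1/h)$. \qed
\end{proof}

\subsection{The Equilibrium}

Draw $x\sim\mu$ and run the mediator. Let $A_+=\{a:\E_\mu x_a>0\}$. Call a view
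\emph{obedient} if it is good and $a(v)\in A_+$, and let the strategy play
$a(v)$ there. Almost surely $x_a=0$ for all $a\notin A_+$. By
Lemma~\ref{lem:mass}, however the other views are played,
\begin{equation}\label{eq:close}
\|X-x\|=O(1/h)\quad\text{almost surely.}
\end{equation}

The strategies on the remaining views form a countable product of simplices.
By dominated convergence, the conditional cost of each action at each view is
continuous on this product. The Kakutani--Fan--Glicksberg
theorem~\cite{Glicksberg} therefore gives a choice in which every remaining
view has regret zero.

Let $v$ be obedient and $a=a(v)$. By Lemma~\ref{lem:learn}, \eqref{eq:close}
and uniform continuity of the costs, for every $b$,
\[
\E[f_a(X)-f_b(X)\mid V=v]
=\frac{\E_\mu[x_a(f_a(x)-f_b(x))]}{\E_\mu x_a}+o(1)
\]
as $h\to\infty$. The error is uniform in $v$ and $D$, and it is $O(1/h)$ for
Lipschitz costs, with a constant depending on the game and on $\mu$. The
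fraction is nonpositive. If $\mu$ is strict, it is negative for all $b\ne a$.
Taking $h$ large and $\delta=h^{-18}$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

We first show that a nearly optimal mediator must nearly reproduce the
configurations $0$ and $x^*$. We then show that a player must almost always
act as it would on a random subsample. A variance bound shows that this is
impossible for dispersed degrees. All constants depend only on $c,s_1,s_2$.

Let $\beta=W^*/(c-1)$ and $\psi(x)=W^*+\Delta(x)\big(\beta(1-x)-x\big)$.

\begin{lemma}\label{lem:psi}
For $c>1$, the maximizer $x^*$ is unique. There is $\kappa_0>0$ such that
$\psi(x)\ge\kappa_0x$ on $[0,x^*/2]$, and $\psi(x)\ge\kappa_0(x-x^*)^2$ on
$[x^*/2,1]$.
\end{lemma}
\begin{proof}
Where $\Delta\ge0$, the definition of $W^*$ gives $\psi\ge0$, with equality
exactly at the maximizers. On $[0,(c-1)/s_1]$ we have $1-c\le\Delta\le0$, so
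$\psi(x)\ge W^*x$. Any other point with $\Delta<0$ lies to the right of a
maximizer. The decreasing function $\beta(1-x)-x$ is negative at a maximizer,
so $\psi\ge W^*$ at such a point. Thus $\psi\ge0$ everywhere.

On $[0,c/s_1]$, $\psi$ is a quadratic with leading coefficient
$-s_1(1+\beta)$. Hence $\psi(x)\ge s_1(1+\beta)x(c/s_1-x)$ there. On
$[c/s_1,1]$, it is a quadratic with leading coefficient $s_2(1+\beta)$. So
$\psi$ has exactly one positive zero $x^*$, which lies in $[c/s_1,1]$, and
$\psi(x)\ge s_2(1+\beta)(x-x^*)^2$ on that interval. These bounds give the
claim near $0$ and near $x^*$. Compactness gives it elsewhere. \qed
\end{proof}

\subsection{Nearly Optimal Mediators}

Write $\sigma(v)$ for the probability of going, and let
$M=\E[\Delta(X)\mid V]$ and $W=\E[X\Delta(X)]$. With $M^\pm$ the positive and
negative parts of $M$, we have
$\reg=\E[\sigma(V)M^-+(1-\sigma(V))M^+]$. Put
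\[
\cL=W^*-W+(1+\beta)\reg .
\]
Since $\E\psi(X)=W^*-W+\beta\,\E[(1-\sigma(V))M]$, we get
\begin{equation}\label{eq:loss}
\cL\ge\E\psi(X)+\min(1,\beta)\,\E[(1-\sigma(V))|M|]\ge0 .
\end{equation}
We must show that $\disp(D)=O(\rho)$, where $\rho=\sqrt\cL$. We may assume
$\rho\le1$.

Let $H$ be the event $X\ge x^*/2$, and let $\Delta^*=\Delta(x^*)>0$. By
\eqref{eq:loss} and Lemma~\ref{lem:psi},
\begin{equation}\label{eq:two}
\E[X\one_{H^c}]=O(\rho),\qquad \E[|X-x^*|\one_H]=O(\rho).
\end{equation}
As $\Delta$ is Lipschitz, this gives
\begin{equation}\label{eq:delta}
\E\big|\Delta(X)-\Delta^*\one_H+(c-1)\one_{H^c}\big|=O(\rho).
\end{equation}
Also $W^*-\cL\le W\le\Pr(H)+\E[X\one_{H^c}]$, so $\Pr(H)\ge W^*-O(\rho)$.

\subsection{Agreement with Subsamples}

Draw $d_1,d_2\sim D$ independently of each other and of $\tau$. Let $d$ be the
smaller and $d'$ the larger. Draw a view of degree $d'$, and choose from it a
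uniformly random ordered subsample of size $d$. Let $u'$ and $u$ be the
probabilities with which $\sigma$ stays on the view and on the subsample.

For any nonnegative function of $\tau$ and a view, the expectations on these
two views sum to twice the expectation on $V$. Hence \eqref{eq:two} gives
\begin{equation}\label{eq:low}
\E[(1-u)\one_{H^c}]+\E[(1-u')\one_{H^c}]=O(\rho).
\end{equation}

\begin{lemma}\label{lem:agree}
$\E\big[\big(u(1-u')+u'(1-u)\big)\one_H\big]=O(\rho)$.
\end{lemma}
\begin{proof}
The factor $u'(1-u)$ is determined by the larger view, the degrees and the
positions of the subsample. Given the larger view, the degrees and positions
carry no information about $\tau$. Conditioning on these data and using
\eqref{eq:loss}, we get $|\E[u'(1-u)\Delta(X)]|=O(\rho)$. By \eqref{eq:delta}
and \eqref{eq:low},
\[
\E[u'(1-u)\one_H]=O(\rho).
\]
Similarly, \eqref{eq:loss} bounds both $|\E[u\Delta(X)]|$ and
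$|\E[u'\Delta(X)]|$ by $O(\rho)$. By \eqref{eq:delta} and \eqref{eq:low}, both
$\E[u\one_H]$ and $\E[u'\one_H]$ equal $(c-1)\Pr(H^c)/\Delta^*+O(\rho)$. The
lemma follows from the identity $u(1-u')=u'(1-u)+u-u'$. \qed
\end{proof}

\subsection{The Variance Bound}

Let $y_i=y_i(\tau)$ be the fraction of the players of degree $i$ who stay.
Condition on $\tau,d,d'$, and let $G$ be the conditional expectation of
$u(1-u')+u'(1-u)$. This expression is at least $|u-u'|$, so
\begin{equation}\label{eq:G1}
G\ge|y_d-y_{d'}|.
\end{equation}

Let $\bar u$ be the average of $u$ over all ordered subsamples. It is a
U-statistic of order $d$ in $d'$ independent samples, with mean $y_d$.
Hoeffding's bound~\cite{Hoeffding} states that the variance of such a
statistic is at most $d/d'$ times the variance of its symmetrized kernel. The
kernel takes values in $[0,1]$, so
$\mathrm{Var}(\bar u)\le(d/d')\,y_d(1-y_d)$. Since
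$\bar u(1-u')+u'(1-\bar u)\ge\bar u(1-\bar u)$, we obtain
\begin{equation}\label{eq:G2}
G\ge y_d(1-y_d)-\mathrm{Var}(\bar u)\ge(1-d/d')\,y_d(1-y_d).
\end{equation}

Lemma~\ref{lem:agree} says that $\E[G\one_H]=O(\rho)$. By \eqref{eq:G1},
$\E[|y_{d_1}-y_{d_2}|\one_H]=O(\rho)$. The average of $y_{d_2}$ over $d_2$ is
$1-X$. So Jensen's inequality and \eqref{eq:two} give
$\E[|y_{d_1}-(1-x^*)|\one_H]=O(\rho)$. The same holds for $d_2$, and hence for
$d$. Substituting in \eqref{eq:G2}, and using that the degrees are independent
of $H$, we get
\[
x^*(1-x^*)\,\Pr(H)\,\disp(D)=O(\rho).
\]
Since $0<x^*<1$ and $\Pr(H)\ge W^*-O(\rho)$, we conclude that
$\disp(D)=O(\rho)$. \qed

\section{Proof of Theorem \ref{thm:ladder}}

The theorem follows from the next two lemmas. Let $D_L$ be uniform on
$\{L,L^2,\dots,L^L\}$, for $L\ge2$.

\begin{lemma}\label{lem:toladder}
For every game there is a sequence $\eta_L\to0$ with the following property.
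For every mediator and strategy under $D_L$, there is a ladder with regret at
most $\reg+\eta_L$ whose configuration $\hat X$ satisfies
$\E\|\hat X-X\|\le\sqrt{k/L}$.
\end{lemma}
\begin{proof}
Draw $\tau$, and then a sequence of independent messages from $\tau$. Let level
$l$ see the first $L^{l+1}$ messages. It cuts them into $L$ views of degree
$L^l$, and lets $\alpha_l$ be the average of $\sigma$ over these views.

Given $\tau$, the mean of $\alpha_l$ is the action distribution of the players
of degree $L^l$. Its expected distance from that mean is at most $\sqrt{k/L}$.
This proves the bound on $\hat X$. By uniform continuity,
$\E\max_a|f_a(\hat X)-f_a(X)|\le\omega_L$, where $\omega_L\to0$ depends only on
the game.

Let $C_l$ be the expected cost of a player of degree $L^l$ under $\sigma$. Let
$b_l$ be the expected cost of a best response against $X$ given $L^l$ messages.
Then $\reg=\frac1L\sum_l(C_l-b_l)$ and $\E\sum_a\alpha_{l,a}f_a(X)=C_l$. So the
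regret of the ladder is at most
\[
\frac1L\sum_{l=1}^L(C_l-b_{l+1})+2\omega_L
=\reg+\frac{b_1-b_{L+1}}L+2\omega_L .
\]
The costs are bounded, so the last two terms tend to $0$ uniformly. \qed
\end{proof}

In particular, an outcome that is attainable under every $D_L$ is hierarchical.

\begin{lemma}\label{lem:fromladder}
Every hierarchical outcome is attainable under every $D$.
\end{lemma}
\begin{proof}
Fix a ladder with $L$ levels, a distribution $D$, and $\epsilon>0$. It suffices
to reproduce the outcome and the regret of the ladder up to errors that vanish
with $\epsilon$.

Choose $\bar d$ so that at most a fraction $\epsilon$ of the players have
larger degree. Lay out the degrees in increasing order on $(0,1]$, giving
degree $d$ an interval $J_d$ of length $D(d)$. Give level $l$ the interval
$((l-1)/L,l/L]$.

Take a large finite set of labels. For each $d\le\bar d$ with $D(d)>0$, assign
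to every set $e$ of $d$ labels a level $l(e)$ whose interval meets $J_d$. With
enough labels, we can ensure that the proportion of these sets assigned to
each level is within $\epsilon/L$ of the proportion of $J_d$ that the level
covers. We can also ensure that $\bar d$ random labels are distinct with
probability at least $1-\epsilon$. Note that $|e'|<|e|$ implies
$l(e')\le l(e)$.

The mediator draws the signals of the ladder. For each such $e$, it splits
$z_{\le l(e)}$ into fresh additive shares, one for each label in $e$. A message
is a uniformly random label together with all its shares.

Consider a player of degree at most $\bar d$ whose labels are distinct and form
the set $e$. It holds all the shares of a secret only if the secret belongs to
a subset of $e$. So its view carries exactly the information $z_{\le l(e)}$
about the signals. Let it play $\alpha_{l(e)}$, and let all other players take
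action $1$.

The other players have mass at most $2\epsilon$, and the masses of the levels
are correct up to a total error $O(\epsilon)$. Hence the configuration is a
function of the signals that is always within $O(\epsilon)$ of the ladder's.
By uniform continuity of the costs, the two regrets differ by $o(1)$ as
$\epsilon\to0$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:worst}}

The infimum is attained at $D(1)=1$, by~\cite{MSS} and Lemma~\ref{lem:ce}. It
remains to compute the supremum. Let $x^\circ$ be a maximizer in the definition
of $W^\circ$.

\subsection{A Mediator for Every Degree Distribution}

If $\Delta(1)\ge W^\circ$, then everyone going is a Nash equilibrium of cost
$1-\Delta(1)$. Otherwise $x^\circ<1$. Choose $q\in(0,1)$ such that
$1-\sum_dD(d)(1-q)^d=x^\circ$, and let
\[
\pi=\frac{\Delta(x^\circ)}{c-1+\Delta(x^\circ)}.
\]
With probability $\pi$, the mediator sends only blank messages. Otherwise it
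sends a ticket to a fraction $q$ of the players, and a blank to the rest. A
player goes if and only if it sees a ticket.

A player who sees a ticket knows that $X=x^\circ$, and $\Delta(x^\circ)>0$. For
a player of degree $d$ who sees none, the expected gain from going has the sign
of
\[
-\pi(c-1)+(1-\pi)(1-q)^d\Delta(x^\circ)\le0 .
\]
So this is an equilibrium. Its cost is
$1-(1-\pi)x^\circ\Delta(x^\circ)=1-W^\circ$.

\subsection{The Matching Lower Bound}

We first claim that, for all $x$,
\begin{equation}\label{eq:dual}
x\Delta(x)\le W^\circ\Big(1+\frac{\Delta(x)}{c-1}\Big).
\end{equation}
For $\Delta(x)\ge0$, this is the definition of $W^\circ$. For
$1-c\le\Delta(x)<0$, the left side is nonpositive and the right side is
nonnegative. If $\Delta(x)<1-c$, then $x>x^\circ\ge W^\circ/(c-1)$, so
$\Delta(x)\big(x-W^\circ/(c-1)\big)\le0\le W^\circ$. This proves the claim.

Now consider a ladder with regret $\rho$, where $\alpha_l$ is the probability
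of going. Let $M_l=\E[\Delta(X)\mid z_{\le l}]$. Fix $\eta>0$, and let $F$ be
the event that $M_l\le\eta$ for some $l$. Stopping the martingale $(M_l)$ at
the first such level gives $\E[\Delta(X)\one_F]\le\eta$.

Outside $F$, a player at any level who stays forgoes at least $\eta$. Hence
$\E[(1-X)\one_{F^c}]\le\rho/\eta$. We apply \eqref{eq:dual} on $F$, and the
Lipschitz continuity of $x\Delta(x)$ outside $F$, to get
\[
\E[X\Delta(X)]\le W^\circ\Pr(F)+\Delta(1)\Pr(F^c)+O(\eta+\rho/\eta).
\]

By Lemma~\ref{lem:toladder}, every equilibrium under $D_L$ has social cost
within $O(L^{-1/2})$ of that of a ladder with regret at most $\eta_L$. Letting
$L\to\infty$ and then $\eta\to0$, we obtain
\[
\liminf_{L\to\infty}\MED(D_L)\ge1-\max(W^\circ,\Delta(1)).
\]
This matches the mediator above, and the formula for the Mediation Value
follows. \qed

\end{document}
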